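# Uniform Convergence after Algorithmic Subsampling under Multiway Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which uniform convergence properties of a $K$-way clustered array survive Bernoulli subsampling. With $n$ clusters per dimension and selection probability $p$, every uniform law of large numbers survives if and only if $p=n^{-o(1)}$. We find the worst-case convergence rate up to constants. Under two-way clustering, discarding half of the cells can turn the rate $n^{-1/2}$ into $(\log n)^{-1/2}$, and never into anything slower. For $k$ fixed moments, the worst-case inflation of the maximal error is of order $p^{-1/2}(\log k)^{(K-1)/(2K)}$. This last result rests on a sharp Sudakov inequality for Gaussian chaos of every order. We apply the results to M-estimation and show that subsampling whole clusters is minimax among all subsampling methods.

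## 1 Introduction

A data set that is too large to process can be thinned at random before estimation (Lee and Ng, 2020). For independent observations, the price is easy to state. The retained observations form a smaller independent sample, so whatever converges uniformly on the full sample also does so on the subsample, at the rate for the smaller size.

Chiang, Li and Sasaki (2021), hereafter CLS, carry this algorithmic subsampling over to two-way clustered arrays, keeping each cell independently with probability $p$. They prove a uniform law of large numbers under a uniform covering condition. They also prove a central limit theorem whose variance displays the efficiency loss.

A thinned array, however, is not a smaller array, and it need not inherit the properties of the full one. Moreover, covering conditions exclude criteria that converge only because each cluster is observed many times, such as criteria with unrestricted fixed effects.

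We therefore ask: *what does the behavior of the full sample alone guarantee about the subsample?* We give sharp answers for uniform consistency (Theorem 1), for polynomial convergence rates (Theorem 2), and for the maximal error over finitely many moments (Theorem 3). Each answer holds for any number $K\ge2$ of cluster dimensions, and each differs from the answer for independent data.

**Relation to the Literature:** The limit theory of subsample means goes back to incomplete U-statistics (Janson, 1984; Chen and Kato, 2019). Uniform bounds for them are known for VC classes (Clémençon, Colin and Bellet, 2016). Following Menzel (2021) and CLS, Hounyo, Lin, Song and Wang (2026) quantify the efficiency cost of uniformly exact inference on a scalar parameter.

For full arrays, Davezies, D'Haultfœuille and Guyonvarch (2021) develop empirical process theory through entropy conditions, and Chiang, Kato and Sasaki (2023) treat many moments. Livni and Mansour (2019) and Coregliano and Malliaris (2024) show that uniform convergence on product samples can hold with infinite VC dimension. We know of no earlier sharp comparison between the subsample and the full sample over arbitrary classes.

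Several of our tools are classical. Lemma 1 is the theorem of Kővári, Sós and Turán (1954) and Erdős (1964), with explicit constants. Decomposing a graph into complete blocks of decreasing size is in the spirit of Chung, Erdős and Spencer (1983). Whether product signs and independent signs are comparable in a given norm is the subject of property $(\alpha)$ of Pisier (1978), and random sign tensors are the standard counterexample.

The case $K=2$ of Theorem 4 is due to Talagrand (1992), and we are not aware of an earlier proof for $K\ge3$. Our proof borrows his separation of low-rank and spread directions. It also uses randomized range finding (Halko, Martinsson and Tropp, 2011).

**Organization:** Section 2 states the main results. Section 3 applies them to M-estimation, and Section 4 treats other subsampling methods. Section 5 concludes. The appendix contains all proofs.

## 2 Uniform Convergence of Subsample Means

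Fix $K\ge2$ and write $[n]=\{1,\dots,n\}$. The data are $W_{\mathbf i}$ for $\mathbf i=(i_1,\dots,i_K)\in[n]^K$.

**Assumption 1 (Sampling).** For $\mathbf i\in\mathbb N^K$, $W_{\mathbf i}=\tau\big((\zeta_{A,\mathbf i_A})_{\emptyset\ne A\subset[K]}\big)$, where $\tau$ is measurable, $\mathbf i_A=(i_d)_{d\in A}$, and the variables $\zeta$ are i.i.d.

**Assumption 2 (Function Class).** $\mathcal F$ is a countable class of measurable functions with $|f|\le1$ and $E[f(W_{\mathbf i})]=0$.

Assumption 1 is the usual representation of a separately exchangeable, dissociated array (Kallenberg, 2005). In Assumption 2, countability settles measurability and centering is a normalization. No entropy condition is imposed. We call a pair $(W,\mathcal F)$ satisfying both assumptions a *model*.

For a finite set $G$ of cells, let
$$\mathbb P_Gf=\frac1{|G|}\sum_{\mathbf i\in G}f(W_{\mathbf i}),\qquad \Delta(G)=\Big(E\sup_{f\in\mathcal F}|\mathbb P_Gf|^2\Big)^{1/2},$$
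with $\mathbb P_\emptyset f=0$. The full-sample error is $\Delta_n=\Delta([n]^K)$.

The Bernoulli subsample is $G_{n,p}=\{\mathbf i\in[n]^K:Z_{\mathbf i}=1\}$, where the $Z_{\mathbf i}$ are i.i.d. Bernoulli$(p)$ and independent of the data. Its error is $\Delta_{n,p}=(E[\Delta(G_{n,p})^2])^{1/2}$. In asymptotic statements, $p=p_n$ and we always require $L=pn^K\to\infty$.

### 2.1 The Uniform Weak Law of Large Numbers

CLS recommend a subsample size proportional to $n$. At that size, the uniform law has a simple characterization.

**Proposition 1.** *Let $p=\mu n^{1-K}$ for a constant $\mu>0$. Then $\Delta_{n,p}\to0$ if and only if $\mathcal F$ satisfies the uniform law of large numbers for i.i.d. copies of $W_{\mathbf i}$.*

The full array supports larger classes. For instance, let $W_{ij}=(\alpha_i,\varepsilon_{ij})$, with uniform $\alpha_i$ and independent random signs $\varepsilon_{ij}$. Let $f_h(W_{ij})=h(\alpha_i)\varepsilon_{ij}$, where $h$ ranges over $\pm1$-valued step functions with rational breakpoints. This is the noise part of a least squares criterion with row effects. The i.i.d. uniform law fails for this class, but $\Delta_n$ is of order $n^{-1/2}$, and $\Delta_{n,p}\to0$ as soon as $np\to\infty$.

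One might therefore expect that it is always enough to retain many cells in every cluster. The actual requirement is much stronger.

**Theorem 1 (Preservation of Uniform Laws).** *The implication "$\Delta_n\to0\Rightarrow\Delta_{n,p}\to0$" holds for every model if and only if*
$$\log(1/p)=o(\log n).$$
*If this condition fails, the implication fails for a model with $\Delta_n\le n^{-1/2}$ for all $n$.*

Thus even $p=n^{-0.01}$ is not always enough. Appendices A.1 and A.2 prove these two results.

### 2.2 The Rate of Convergence

For $0<a<K/2$, define
$$\ell=\max\Big\{1,\frac{\log n}{\log(1/p)}\Big\},\qquad r_{n,p}=\min\Big\{\ell^{-a/(K-1)},\ \frac{n^{(K-1)/2-a}}{\sqrt p}\Big\}.$$
The restriction on $a$ is natural, since no nonzero class converges faster than $n^{-K/2}$.

**Theorem 2 (Worst-Case Rate).** *There are constants $c,C>0$, depending only on $K$ and $a$, with the following properties.*

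*(i) If $\Delta_m\le m^{-a}$ for all $m$, then $\Delta_{n,p}\le Cr_{n,p}$ for all $n\ge2$ and $p\le1/2$.*

*(ii) There is a single model with $\Delta_m\le m^{-a}$ for all $m$ such that, for every sequence $p\le1/2$,*
$$P\Big(\sup_{f\in\mathcal F}\mathbb P_{G_{n,p}}f\ge c\,r_{n,p}\Big)\to1.$$

The proof is in Appendix A.3. To read the formula, take $K=2$ and keep half of the cells.

| Full-sample rate | Worst-case subsample rate |
|---|---|
| $n^{-a}$, with $0<a\le1/2$ | $(\log n)^{-a}$ |
| $n^{-a}$, with $1/2<a<1$ | $n^{-(a-1/2)}$ |

The first term of $r_{n,p}$ has a direct interpretation. The subsample can be divided into complete subarrays, most of which have side of order $\ell^{1/(K-1)}$. In the worst case, the whole subsample is no more accurate than one of them.

### 2.3 Finitely Many Moments

We next fix a finite class, as in the central limit theorem of CLS. For independent data, subsampling multiplies the asymptotic maximal error by $p^{-1/2}$, whatever the number of moments. Under multiway clustering, the number of moments matters.

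**Theorem 3 (Worst-Case Efficiency Loss).** *Let $k\ge2$ and $p\le1/2$. There are constants $c,C>0$, depending only on $K$, with the following properties.*

*(i) For every model with at most $k$ functions, not all almost surely zero,*
$$\limsup_{n\to\infty}\frac{\sqrt p\,\Delta_{n,p}}{\Delta_n}\le C(\log k)^{\frac{K-1}{2K}}.$$

*(ii) For some such model, the limit inferior of this ratio is at least $c(\log k)^{\frac{K-1}{2K}}$.*

The proof is in Appendix A.4. For $K=2$, the extremal array is $W_{ij}=\xi_i\eta_j^T$, a matrix version of the product design that CLS use to illustrate non-Gaussian degeneracy.

A union bound would give only $(\log k)^{1/2}$ in part (i). The correct exponent requires a lower bound on the full-sample error under degeneracy, which the next theorem supplies. For a finite set $T\subset(\mathbb R^n)^{\otimes K}$ and independent standard Gaussian vectors $g^1,\dots,g^K$, let
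$$S(T)=\Big(E\max_{t\in T}\langle t,g^1\otimes\cdots\otimes g^K\rangle^2\Big)^{1/2}.$$
Let $N(T,\varepsilon)$ be the least number of closed Euclidean balls of radius $\varepsilon$, centered in $T$, that cover $T$.

**Theorem 4 (Sudakov Inequality for Gaussian Chaos).** *For every $K\ge1$, there is a constant $C_K$ such that, for all $n$, $T$ and $\varepsilon>0$,*
$$\log N(T,\varepsilon)\le C_K\big(S(T)/\varepsilon\big)^{2K}.$$

The proof is in Appendix A.5. For $K\ge2$, the exponent $2K$ cannot be lowered: a smaller one would improve Theorem 3(i) and contradict Theorem 3(ii).

## 3 Application to the M-Estimation

Let $q(w,\theta)$ be a bounded criterion on a countable metric space $\Theta$. Call it *regular* if two conditions hold. First, $E[q(W_{\mathbf i},\theta)]$ has a well-separated minimum at $\theta^0$. Second, the full-sample criterion converges to it uniformly in probability. An M-estimator is any minimizer of the sample criterion up to $o(1)$. Regularity is the standard sufficient condition for consistency on the full sample.

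**Corollary 1.** *(i) If $\log(1/p)=o(\log n)$, the subsample M-estimator is consistent for every regular criterion.*

*(ii) If $p\le n^{-\epsilon}$ for some $\epsilon>0$, there is a regular criterion on a discrete space with the following property. With probability tending to one, the full-sample M-estimator equals $\theta^0$ and the subsample M-estimator does not.*

The proof is in Appendix A.6. There is no conflict with the consistency results of CLS, whose parametric classes satisfy a covering condition.

## 4 Alternative Subsampling Methods

An *$m$-box* is a product $I_1\times\cdots\times I_K$ with every $|I_d|=m$. Let $e_m(G)$ be the largest size of a subset of $G$ that contains no $m$-box.

**Proposition 2.** *(i) Let $G_n\subset[n]^K$ be nonempty and deterministic. The implication "$\Delta_n\to0\Rightarrow\Delta(G_n)\to0$" holds for every model if and only if $e_m(G_n)/|G_n|\to0$ for every $m\ge2$.*

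*(ii) In the model of Theorem 2(ii), the following holds with probability tending to one. For every $L\ge1$ and all weights $w$ on $[n]^K$ that sum to one and have at most $L$ nonzero entries,*
$$\sup_{f\in\mathcal F}\sum_{\mathbf i}w_{\mathbf i}f(W_{\mathbf i})\ge cL^{-a/K}.$$

The proof is in Appendix A.7. Part (ii) covers data-dependent weights. A single box of side $\lfloor L^{1/K}\rfloor$ attains the rate $L^{-a/K}$ in every model with $\Delta_m\le m^{-a}$. Subsampling whole clusters is therefore minimax.

Bernoulli subsampling lies at the other extreme. The first bound in the proof of Theorem 2(i) holds for *every* set of at least $pn^K/2$ cells. For $a\le(K-1)/2$, no choice of that many cells has a worse guarantee than the Bernoulli subsample, up to constants.

A simple modification restores uniform consistency. Keep $\lfloor n/m\rfloor$ disjoint $m$-boxes along the diagonal, with $m\to\infty$ arbitrarily slowly. This design uses at most $nm^{K-1}$ cells, has i.i.d. block means, and has error at most $\Delta_m$ in every model.

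## 5 Conclusion

Under multiway clustering, the variance of a subsample mean can greatly understate what Bernoulli subsampling costs for uniform approximation. We have determined this cost for uniform laws, for polynomial rates, and for finitely many moments. The results concern the worst case, and a particular class can lose much less. They assume equally many clusters in each dimension. Theorem 3 holds the class fixed as $n$ grows.

# Appendix

The norm $\|\cdot\|$ is the Euclidean norm of a vector, matrix or tensor. We write $t(u_1,\dots,u_K)=\langle t,u_1\otimes\cdots\otimes u_K\rangle$. Constants $c$ and $C$ may change from line to line. We use the following standard facts (Anderson, 1955; Boucheron, Lugosi and Massart, 2013).

**(F1)** If $Y$ is a sum of independent centered variables bounded by one, with total variance at most $v$, then $P(|Y|>s)\le2\exp\{-\frac s2\log(1+s/v)\}$. A binomial variable with mean $\mu$ lies outside $[\mu/2,2\mu]$ with probability at most $2e^{-\mu/8}$.

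**(F2)** For i.i.d. centered vectors, $E\|n^{-1/2}\sum_{i\le n}Y_i\|^4\le3E\|Y_1\|^4$. If $h$ is a tensor product of at most $K$ independent standard Gaussian or Rademacher vectors, then $Ehh^T=I$ and $E\|Dh\|^4\le3^K\|D\|^4$ for every matrix $D$.

**(F3)** Let $g$ be standard Gaussian and $\gamma(T)=(E\max_{t\in T}\langle t,g\rangle^2)^{1/2}$. The inequalities of Sudakov and Dudley give
$$c\,\varepsilon\sqrt{\log N(T,\varepsilon)}\le\gamma(T)\le C\max_{t\in T}\|t\|+C\int_0^\infty\sqrt{\log N(T,u)}\,du.$$

**(F4)** If $\phi$ is $\lambda$-Lipschitz, then $\mathrm{Var}\,\phi(g)\le\lambda^2$ and $P(\phi(g)\le E\phi(g)-s)\le e^{-s^2/(2\lambda^2)}$. Shifting a centered Gaussian vector cannot increase its probability of lying in a symmetric convex set.

For deterministic, finitely supported weights $w$, let
$$\rho(w)=\Big(E\sup_f\Big|\sum_{\mathbf i}w_{\mathbf i}f(W_{\mathbf i})\Big|^2\Big)^{1/2}.$$
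This is a seminorm, and $\rho(1_G)=|G|\Delta(G)\le|G|$. Every $m$-box has error $\Delta_m$.

Let $\mathcal B_n$ be the set of arrays $B\in\mathbb R^{[n]^K}$ such that
$$|B(u_1,\dots,u_K)|\le m^{K-a}$$
for all $m\ge1$ and all $u_1,\dots,u_K\in\{-1,0,1\}^n$ with at most $m$ nonzero entries each. Define $\|w\|_{(a)}=\max_{B\in\mathcal B_n}\langle B,w\rangle$.

## A Proofs of the Main Results

### A.1 Proof of Proposition 1

Call a set of cells a *matching* if no two of them share an index in any dimension. The observations on a matching are i.i.d. Let $\Delta_m^{\rm iid}$ be the error of a matching of size $m$. It is nonincreasing in $m$, by averaging over subsets.

Remove matchings of size $m$ from $G=G_{n,p}$ for as long as possible. The remainder has a maximal matching of size less than $m$, so it lies in fewer than $Km$ slices $\{\mathbf i:i_d=i\}$. With probability tending to one, every slice contains at most $\log n$ sampled cells and $\mu n/2\le|G|\le2\mu n$. The triangle inequality gives $\limsup_n\Delta_{n,p}\le\Delta_m^{\rm iid}$ for every $m$. This proves sufficiency.

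For necessity, let $I$ consist of the sampled cells that share no index with any other sampled cell. Given $G$, the observations on $I$ are independent of those on $G\setminus I$. Since $|I|\le n$, Jensen's inequality gives $\Delta(G)\ge(|I|/|G|)\Delta_n^{\rm iid}$. Moreover,
$$E|I|\ge\mu n(1-p)^{Kn^{K-1}}\sim\mu e^{-K\mu}n.$$
Hence $|I|/|G|$ exceeds a positive constant with probability bounded away from zero, and $\Delta_{n,p}\ge c\Delta_n^{\rm iid}$ for large $n$. ∎

### A.2 Proof of Theorem 1

Removing $m$-boxes from a nonempty set $G$ for as long as possible gives
$$\Delta(G)\le\Delta_m+e_m(G)/|G|.\tag{A.1}$$
On the event $|G_{n,p}|\ge L/2$, Lemma 1 bounds the last term by $16n^{-m^{1-K}}/p$. If $p=n^{-o(1)}$, this tends to zero for each fixed $m\ge2$. Thus $\limsup_n\Delta_{n,p}\le\Delta_m$, and we let $m\to\infty$.

If the condition fails, then along a subsequence $\ell$ is bounded and $p\le1/2$. For $a=1/2$, $r_{n,p}$ is bounded away from zero along this subsequence. Theorem 2(ii), proved next, supplies the required model. ∎

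### A.3 Proof of Theorem 2

Write $b=K-1$ and $G=G_{n,p}$. Note that $a<b$.

*The first upper bound.* If $\ell<2^b$, use $\Delta_{n,p}\le1$. Otherwise $1/n=p^\ell$ and $L\ge n$. Let $J\ge1$ be the largest integer with $2^{Jb}\le\ell$, and suppose that $|G|\ge L/2$.

At stage $j=0,\dots,J$, remove boxes of side $2^{J-j}$ from $G$ for as long as possible. By Lemma 1, the number of cells left after stage $j<J$ is at most
$$8n^Kp^{\ell2^{-(J-j)b}}\le8n^Kp^{2^j}\le32\cdot2^{-2^j}|G|.$$
Nothing is left after stage $J$. Therefore
$$\Delta(G)\le2^{-Ja}\Big(1+32\sum_{j\ge0}2^{(j+1)a-2^j}\Big)\le C\ell^{-a/b}.$$
The event $|G|<L/2$ has probability at most $2e^{-n/8}$. Its contribution is absorbed in $C$, because $\ell\le\log_2n$.

*The second upper bound.* We may assume $n^{b/2-a}p^{-1/2}<1$, which implies $pn^b\ge n^{K-2a}$. Let $B\in\mathcal B_n$, and let $\epsilon_2,\dots,\epsilon_K$ be independent Rademacher vectors. By (F2) and Hölder's inequality, we obtain Littlewood's mixed-norm bound
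$$\sum_i\|B(i,\cdot)\|\le3^{K/2}E\sum_i|B(e_i,\epsilon_2,\dots,\epsilon_K)|\le3^{K/2}n^{K-a}.$$
Hence $\|w\|_{(a)}\le3^{K/2}n^{K-a}\max_i\|w(i,\cdot)\|$ for every $w$.

Outside an event of probability at most $2n\exp(-n^{K-2a}/8)$, each slice $\{i_1=i\}$ contains between $pn^b/2$ and $2pn^b$ sampled cells. Lemma 2 with $w=1_G/|G|$ then gives
$$\Delta(G)\le Cn^{K-a}\frac{\sqrt{pn^b}}{pn^K}=Cn^{b/2-a}p^{-1/2}.$$
The exceptional event is again absorbed in $C$. This proves (i).

*The lower bound.* Take the model of Lemma 3. Put $\lambda=c_0r_{n,p}$ with a small $c_0\le1$, and let $B_{\mathbf i}=\lambda(Z_{\mathbf i}-p)$. If $G$ is nonempty, then $\langle B,1_G/|G|\rangle\ge\lambda/2$. By Lemma 3, it suffices to show that $P(B\in\mathcal B_n)\to1$.

Let $m_0=\ell^{1/b}$, so that $\lambda\le c_0m_0^{-a}$. The constraints with $m\le m_0$ hold because $\lambda m^K\le m^{K-a}$. Those with $m>n$ follow from the case $m=n$.

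For $m_0<m\le n$, there are at most $(2en/m)^{Km}$ choices of $(u_1,\dots,u_K)$. By (F1), each violates its constraint with probability at most $2e^{-m\Phi_m/2}$, where
$$\Phi_m=\lambda^{-1}m^{b-a}\log(1+z),\qquad z=\frac1{\lambda pm^a}.$$
We claim that, for $c_0$ small enough,
$$\Phi_m\ge2(K+2)\log(2en/m).\tag{A.2}$$

*Case 1: $z\ge1$.* Put $y=m/m_0>1$. Then $\Phi_m\ge c_0^{-1}\ell y^{b-a}\log(1+z)$ and $z\ge1/(py^a)$. If $y^a\le p^{-1/2}$, then $\log(1+z)\ge\frac12\log(1/p)$. Otherwise,
$$y^{b-a}\log(1+z)\ge p^{-(b-a)/(2a)}\log2\ge c\log(1/p).$$
In both situations, $\Phi_m\ge(c/c_0)\ell\log(1/p)\ge(c/c_0)\log n$.

*Case 2: $z<1$.* Now $\Phi_m\ge m^{b-2a}/(2\lambda^2p)$. If $2a\le b$, this is at least $\ell/(2c_0^2p)\ge(\log n)/(2c_0^2)$. If $2a>b$, the bound $\lambda^2p\le c_0^2n^{b-2a}$ shows that it is at least $(n/m)^{2a-b}/(2c_0^2)$.

This proves (A.2). A union bound now gives $P(B\notin\mathcal B_n)\le2\sum_{m\le n}(2en/m)^{-2m}\to0$. ∎

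### A.4 Proof of Theorem 3

Let $X_{\mathbf i}=(f(W_{\mathbf i}))_{f\in\mathcal F}$ and $\Gamma=EX_{\mathbf i}X_{\mathbf i}^T$. For a random vector $Y$, write $\|Y\|_*=(E\|Y\|_\infty^2)^{1/2}$. Let $\gamma=\|N(0,\Gamma)\|_*$, which is positive.

*Step 1: the subsample error.* Following CLS, decompose
$$M_n:=\frac1L\sum_{\mathbf i}Z_{\mathbf i}X_{\mathbf i}=\bar X+\frac{\Xi_n}{\sqrt L},\qquad\Xi_n=\frac1{\sqrt L}\sum_{\mathbf i}(Z_{\mathbf i}-p)X_{\mathbf i}.$$
The matrix $\hat\Gamma=n^{-K}\sum X_{\mathbf i}X_{\mathbf i}^T$ converges in probability to $\Gamma$, since its entries have variance at most $K/n$. Given the data, $\Xi_n$ has independent summands bounded by $L^{-1/2}$ and covariance $(1-p)\hat\Gamma$. The Lindeberg theorem and bounded fourth moments give $\|\Xi_n\|_*=\sqrt{1-p}\,\gamma+o(1)$.

Jensen's inequality gives $\|M_n\|_*\ge\|\bar X\|_*$. Consequently,
$$\frac{\|\Xi_n\|_*}{2\sqrt L}\le\|M_n\|_*\le\Delta_n+\frac{\|\Xi_n\|_*}{\sqrt L}.$$
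The subsample mean is $(L/|G_{n,p}|)M_n$, and the factor lies in $[1/2,2]$ outside an event of probability $2e^{-L/8}$. This event contributes $o(L^{-1/2})$ to both norms, because the subsample mean is bounded and $\|M_n\|_\infty\le|G_{n,p}|/L$. For large $n$, therefore,
$$\frac{\gamma}{6\,n^{K/2}\Delta_n}\le\frac{\sqrt p\,\Delta_{n,p}}{\Delta_n}\le2+\frac{3\gamma}{n^{K/2}\Delta_n}.\tag{A.3}$$

*Step 2: reduction to Gaussian chaos.* Let $\mathcal U_d$ be generated by the variables $\zeta_{A,\cdot}$ with $d\notin A$. Suppose that $E[f(W_{\mathbf i})\mid\mathcal U_d]\ne0$ for some $f$ and $d$. These conditional means form a $(K-1)$-way array. All its covariances are nonnegative, being variances of conditional expectations. Hence $\Delta_n^2\ge cn^{1-K}$, and (A.3) proves (i).

Assume from now on that $E[X_{\mathbf i}\mid\mathcal U_d]=0$ for every $d$. With Gaussian vectors independent of the data, put
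$$V_d=n^{-K/2}\sum_{\mathbf i}g^1_{i_1}\cdots g^d_{i_d}X_{\mathbf i},\qquad d=0,\dots,K.$$
Grouping terms by $i_d$ gives $V_{d-1}=n^{-1/2}\sum_iY_i$ and $V_d=n^{-1/2}\sum_ig_i^dY_i$. The $Y_i$ are i.i.d. and centered given $\mathcal U_d$ and $g^1,\dots,g^{d-1}$. Applying (F2) conditionally, one dimension at a time, bounds the fourth moments of $Y_i$ and $V_d$ uniformly in $n$.

The vectors $Y_i$ and $g_i^dY_i$ have the same first two conditional moments. Lindeberg's replacement argument thus gives $E\varphi(V_d)-E\varphi(V_{d-1})\to0$ for smooth, compactly supported $\varphi$. By uniform integrability, this extends to $\varphi=\|\cdot\|_\infty^2$. Hence
$$n^{K/2}\Delta_n=\|V_0\|_*=\|V_K\|_*+o(1).$$

*Step 3: comparison.* Let $|T|\le k$. Insert Theorem 4 into (F3), use $\max_t\|t\|\le S(T)$, and split the integral at $S(T)(\log k)^{-1/(2K)}$. This yields
$$\gamma(T)\le CS(T)+C\int_0^\infty\min\Big\{\sqrt{\log k},\frac{S(T)^K}{u^K}\Big\}du\le C(\log k)^{\frac{K-1}{2K}}S(T).$$
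Apply this, given the data, to $T=\{n^{-K/2}(f(W_{\mathbf i}))_{\mathbf i}:f\in\mathcal F\}$. We have $E[S(T)^2]=\|V_K\|_*^2$. Also $E[\gamma(T)^2]\to\gamma^2$, because $\hat\Gamma\to\Gamma$. Therefore
$$\gamma\le C(\log k)^{\frac{K-1}{2K}}\liminf_nn^{K/2}\Delta_n,$$
and (i) follows from (A.3).

*Step 4: sharpness.* Let $s=\lfloor(\log_2k)^{1/K}\rfloor$. Let $T$ consist of the tensors $t\in\{-1,1\}^{[s]^K}$ with $|t(x_1,\dots,x_K)|\le C\sqrt s$ for all unit vectors $x_d$. For suitable $C$, it contains at least half of all sign tensors. This follows from Hoeffding's inequality and a union bound over $1/(2K)$-nets of the sphere, each of size at most $(1+4K)^s$.

Take $W_{\mathbf i}=\xi^1_{i_1}\otimes\cdots\otimes\xi^K_{i_K}$, with independent Rademacher vectors $\xi_i^d\in\mathbb R^s$. Let $f_t(w)=s^{-K}\langle t,w\rangle$ for $t\in T$. The full-sample mean of $W$ is the tensor product of the $K$ sample means, so
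$$n^{K/2}\Delta_n\le Cs^{-K}s^{(K+1)/2}=Cs^{-(K-1)/2}.$$
The coordinates of $W_{\mathbf i}$ are orthonormal, so $\gamma=s^{-K}\gamma(T)$. The sign pattern of a standard Gaussian tensor lies in $T$ with probability at least $1/2$, independently of its absolute values. Thus $\gamma\ge1/\sqrt{2\pi}$, and the left inequality of (A.3) proves (ii). ∎

### A.5 Proof of Theorem 4

We use induction on $K$. The case $K=1$ is (F3). It suffices to prove the following local bound:
$$\log|T|\le CS(T)^{2K}\quad\text{if $T$ lies in the unit ball and is $\tfrac12$-separated.}\tag{A.4}$$
Indeed, take a maximal $\varepsilon$-separated subset of $T$ inside a ball of radius $2\varepsilon$ centered in $T$. Translating it by the center at most doubles $S$. After rescaling, (A.4) gives
$$\log N(T,\varepsilon)\le\log N(T,2\varepsilon)+C(S(T)/\varepsilon)^{2K},$$
and we sum over dyadic scales.

To prove (A.4), assume $|T|\ge2$, so that $S(T)\ge1/4$. Let $\delta$, $c_1$ and $m_1$ be the constants of Lemma 6. Choose an integer $m\le CS(T)^2$ with $m\ge\max\{m_1,S(T)^2\}$ and $c_1\sqrt m>S(T)$.

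We use the norms $\|\cdot\|_{A,m}$ and $\nu_\delta$ defined before Lemma 4. Apply that lemma to every nonempty $A\subsetneq[K]$ and take the common refinement. This partitions $T$ into at most $\exp(Cm^K)$ parts, each of diameter at most $\delta/2$ in all the norms $\|\cdot\|_{A,m}$.

Let $D$ be the difference of two distinct elements of one part. Since $\|D\|\ge1/2$, the tensor $D/\|D\|$ is feasible in the definition of $\nu_\delta$. Hence $\nu_\delta(D)\ge1/2$. By Lemma 6, each part has fewer than $e^m$ elements. Thus $\log|T|\le Cm^K+m$, which proves (A.4). ∎

### A.6 Proof of Corollary 1

For (i), apply Theorem 1 to the centered and rescaled criterion. Uniform convergence and a well-separated minimum imply consistency.

For (ii), take the model of Theorem 2(ii) with $a=1/2$. Since $\ell$ is bounded, there is $c>0$ such that $\sup_f\mathbb P_{G_{n,p}}f\ge c$ with probability tending to one. Let $\Theta=\{\theta^0\}\sqcup\mathcal F$, and set $q(w,\theta^0)=0$ and $q(w,f)=c/2-f(w)$. This criterion is regular, so the full-sample estimator equals $\theta^0$ with probability tending to one. The infimum of the subsample criterion is at most $-c/2$ with probability tending to one, and on that event $\theta^0$ is not an approximate minimizer. ∎

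### A.7 Proof of Proposition 2

Sufficiency in (i) follows from (A.1). For necessity, fix $m\ge2$ and put $a=m^{1-K}$. Let $H\subset G_n$ be a largest subset with no $m$-box. Lemma 1, applied inside every box, shows that $1_H/8\in\mathcal B_n$. In the model of Lemma 3, it follows that $\Delta(G_n)\ge c\,e_m(G_n)/|G_n|$ for large $n$.

For (ii), let $B$ equal $L^{-a/K}$ on the support of $w$ and zero elsewhere. Since $L^{-a/K}\min\{L,m^K\}\le m^{K-a}$, we have $B\in\mathcal B_n$. Thus $\|w\|_{(a)}\ge L^{-a/K}$, and Lemma 3 applies. ∎

## B Useful Lemmas

**Lemma 1.** *For $m\ge2$, a subset of $[n]^K$ with no $m$-box has at most $8n^{K-m^{1-K}}$ cells.*

*Proof.* Suppose the set has density $\beta$ with $(\beta/4)^{m^{K-1}}\ge m/n$. We find an $m$-box in it. Put $\beta_j=4(\beta/4)^{m^j}$, so that $\beta_j\ge4m/n$ for $j\le K-1$.

Consider a subset of $[n]^{K-j}$ of density at least $\beta_j$, and its fibers along the last coordinate. A uniformly chosen $m$-subset of $[n]$ lies in a fiber of size $x$ with probability at least $((x-m)_+/n)^m$. By Jensen's inequality, some $m$-subset lies in a fraction at least $(\beta_j/2)^m\ge\beta_{j+1}$ of the fibers. Continue with the set of those fibers.

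After $K-1$ steps, at least $m$ indices remain, and we have an $m$-box. A set with no $m$-box therefore has $\beta<4(m/n)^{m^{1-K}}\le8n^{-m^{1-K}}$. ∎

**Lemma 2.** *If $\Delta_m\le m^{-a}$ for all $m$, then $\rho(w)\le4^K\|w\|_{(a)}$.*

*Proof.* Let $I\subset\mathbb N$ have at most $m$ elements. Choose an $m$-set $J_0$ disjoint from $I$, and let $J$ be a uniform subset of $J_0$ of size $m-|I|$. Then
$$1_I=E[1_{I\cup J}]-(1-|I|/m)1_{J_0}.$$
So a $\{-1,0,1\}$-vector with at most $m$ nonzero entries is a combination of indicators of $m$-sets, with total absolute weight at most four. Taking tensor products gives $\rho(u_1\otimes\cdots\otimes u_K)\le4^Km^{K-a}$.

By the bipolar theorem, the unit ball of $\|\cdot\|_{(a)}$ is the convex hull of the tensors $m^{a-K}u_1\otimes\cdots\otimes u_K$. The claim follows by convexity of $\rho$. ∎

**Lemma 3.** *For $0<a<K/2$, there are $c>0$ and a model with $\Delta_m\le m^{-a}$ for all $m$ such that, with probability at least $1-Kn^22^{-n}$,*
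$$\sup_f\sum_{\mathbf i}w_{\mathbf i}f(W_{\mathbf i})\ge c\|w\|_{(a)}\qquad\text{for all }w\in\mathbb R^{[n]^K}.$$

*Proof.* Let $W_{\mathbf i}=(\alpha^1_{i_1},\dots,\alpha^K_{i_K})$, with the $\alpha_i^d$ i.i.d. uniform on $(-1,1)$. For $s\ge1$ and $x\in[2^s]$, put
$$\phi_{s,x}(\alpha)=\mathrm{sign}(\alpha)\,1\{(x-1)2^{-s}\le|\alpha|<x2^{-s}\}.$$
Let $\mathcal F_s$ consist of the functions
$$f(\alpha^1,\dots,\alpha^K)=\sum_{\mathbf j\in[s]^K}B_{\mathbf j}\prod_{d=1}^K\phi_{s,x_d(j_d)}(\alpha^d),$$
where $B\in\mathcal B_s$ has rational entries and each $x_d:[s]\to[2^s]$ is injective. These functions have mean zero. They are bounded by one, since at most one term is nonzero. Let $\mathcal F=\bigcup_s\mathcal F_s$.

The mean of such an $f$ over $[m]^K$ is $m^{-K}B(u_1,\dots,u_K)$, where $u_d(j)=\sum_{i\le m}\phi_{s,x_d(j)}(\alpha_i^d)$. We bound it separately for large and small $s$.

Except with probability $Km^{-K}$, the numbers $|\alpha_1^d|,\dots,|\alpha_m^d|$ are more than $m^{-K-2}$ apart for every $d$. On this event, for all $s$ with $2^s\ge m^{K+2}$, each $u_d$ is a $\{-1,0,1\}$-vector with at most $m$ nonzero entries. These classes together contribute at most $m^{-a}+\sqrt K\,m^{-K/2}$ to $\Delta_m$.

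For $2^s<m^{K+2}$, bound a maximum by a sum to get
$$E\max_x\Big|\sum_{i\le m}\phi_{s,x}(\alpha_i^d)\Big|^4\le m+3m^22^{-s}\le4m^22^{-s/(K+2)}.$$
By independence across $d$, the class $\mathcal F_s$ contributes at most $m^{-K/2}s^K(4\cdot2^{-s/(K+2)})^{K/4}$. This is summable in $s$. Hence $\Delta_m\le Cm^{-a}$ with $C\ge1$.

With probability at least $1-Kn^22^{-n}$, the numbers $|\alpha_1^d|,\dots,|\alpha_n^d|$ lie in distinct intervals of level $n$ for every $d$. Let $x_d(i)$ be the index of the interval containing $|\alpha_i^d|$. Then $f(W_{\mathbf i})=B_{\mathbf i}\prod_d\mathrm{sign}(\alpha^d_{i_d})$.

The set $\mathcal B_n$ is invariant under these sign changes, and its rational points are dense in it. The supremum in the lemma is therefore at least $\|w\|_{(a)}$. Dividing the class by $C$ completes the proof. ∎

The remaining lemmas concern Theorem 4. Fix an integer $m\ge1$. For a tensor $t$ of order $j\le K$ and a nonempty $A\subsetneq[j]$, view $t$ as a matrix whose rows carry the indices in $A$. Let $\|t\|_{A,m}^2$ be the sum of its $m$ largest squared singular values. Equivalently, $\|t\|_{A,m}=\max\|t\Pi\|$ over orthogonal projections $\Pi$ of rank at most $m$.

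For $0<\delta\le1$, define
$$\nu_\delta(t)=\max\{\langle t,U\rangle:\|U\|\le1,\ \|U\|_{A,m}\le\delta\text{ for all nonempty }A\subsetneq[j]\}.$$
The norms $\|\cdot\|_{A,m}$ measure the low-rank parts of $t$, and $\nu_\delta$ measures its spread part. Always $\nu_\delta(t)\le\|t\|$, with equality when $j=1$.

**Lemma 4.** *Assume Theorem 4 for all orders below $K$. Let $T$ be a finite set of order-$K$ tensors in the unit ball, with $S(T)^2\le m$. For each nonempty $A\subsetneq[K]$ and $\delta>0$, $T$ can be partitioned into at most $\exp(C_{K,\delta}m^K)$ sets of $\|\cdot\|_{A,m}$-diameter at most $\delta$.*

*Proof.* It suffices to bound the size of a subset $T_0$ that is $\delta/2$-separated in $\|\cdot\|_{A,m}$. Fix $\eta\in(0,1)$ with $\sqrt{12\eta}+3\eta<\delta/2$.

*A selection step.* Let $h_1,\dots,h_M$ be independent Gaussian product vectors on the column indices. Let $T'\subset T$, and for each $t\in T'$ let $\mathcal E_t$ be an event of probability at least $7/8$. We claim that, for some realization, there is $T''\subset T'$ such that:

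- $|T''|\ge|T'|\exp(-C_\eta Mm^{K-1})$;
- $\mathcal E_t$ holds for all $t\in T''$;
- $M^{-1}\sum_l\|(t-t')h_l\|^2\le\eta^2$ for all $t,t'\in T''$.

To see this, let $S_l=S(\{th_l:t\in T\})$, so that $ES_l^2=S(T)^2\le m$. By Markov's inequality, some realization has $M^{-1}\sum_lS_l^2\le4m$ and satisfies $\mathcal E_t$ for at least half of $T'$. By the induction hypothesis, $\{th_l:t\in T\}$ is covered by $\exp(C_\eta m^{K-1})$ balls of radius $\eta S_l/(4\sqrt m)$. Classify the elements that satisfy $\mathcal E_t$ by their $M$ balls, and keep the largest class. This proves the claim. The same step applies to the transposes $t^T$.

*Finding a common subspace.* Take $M=\lceil8\cdot3^Km/\eta^4\rceil$ product vectors on the row indices. Put $Y_t=M^{-1/2}(t^Th_1,\dots,t^Th_M)$. By (F2), $E\|Y_tY_t^T-t^Tt\|^2\le3^K/M$. Apply the selection step to $T_0$ with
$$\mathcal E_t=\{\|Y_tY_t^T-t^Tt\|\le\eta^2/\sqrt m\},$$
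and call the result $T_1$.

Fix $t_0\in T_1$, and let $P$ project onto the column space of $Y_{t_0}$. Its rank is at most $M$. For $t\in T_1$, we have $\|(I-P)Y_t\|\le\|Y_t-Y_{t_0}\|\le\eta$. Therefore
$$\|t(I-P)\|_{A,m}^2\le\|(I-P)Y_t\|^2+\sqrt m\,\|Y_tY_t^T-t^Tt\|\le2\eta^2.$$

*Recovering $tP$.* With $P$ fixed, take $M'=\lceil16\cdot3^KM/\eta^2\rceil$ new product vectors on the column indices. Put $R_t=M'^{-1}\sum_l(th_l)(Ph_l)^T$. Then $ER_t=tP$ and $E\|R_t-tP\|^2\le3^KM/M'$. Apply the selection step to $T_1$ with
$$\mathcal E_t=\Big\{\|R_t-tP\|\le\eta,\ \ \frac1{M'}\sum_l\|tPh_l\|^2\le16\Big\},$$
and call the result $T_2$. For $t,t'\in T_2$ and $D=t-t'$, the Cauchy–Schwarz inequality gives
$$\|DP\|^2\le\frac1{M'}\sum_l\langle DPh_l,Dh_l\rangle+2\eta\|DP\|\le8\eta+4\eta.$$
Thus $\|D\|_{A,m}\le\sqrt{12\eta}+2\sqrt2\,\eta<\delta/2$. Separation forces $|T_2|=1$. Hence $\log|T_0|\le C_\eta(M+M')m^{K-1}\le C_{K,\delta}m^K$. ∎

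For a tensor $D$, let $Dg$ denote the contraction of its last index with a standard Gaussian vector $g$. Put $\kappa^2=2^{K+3}$.

**Lemma 5.** *Let $D$ have order $j\in\{2,\dots,K\}$, with $\|D\|\le R$, $\nu_\delta(D)\ge\eta$ and $R\delta\le\eta/2$. If $m\ge8\kappa^2R^2/\eta^2$, then*
$$P\Big(\nu_{\sqrt\delta}(Dg)\le\frac\eta{6\kappa}\Big)\le\exp\Big(-\frac{m\eta^2}{72\kappa^2R^2}\Big).$$

*Proof.* We first show that every tensor $D'$ of order $j$ satisfies
$$\nu_\delta(D')^2\le\kappa^2E[\nu_{\sqrt\delta}(D'g)^2].\tag{B.1}$$
Let $U$ be feasible for $\nu_\delta$, and let $A\subsetneq[j-1]$ be nonempty. Write $Ug=\sum_ig_iU_i$, where the $U_i$ are matrices with row indices $A$.

The matrices $\sum_iU_iU_i^T$ and $\sum_iU_i^TU_i$ have trace at most one. For each of them, the $m$ largest eigenvalues sum to at most $\delta^2$. Let $\Pi$ and $\Pi'$ be the corresponding eigenprojections, and put $U_i'=(I-\Pi)U_i(I-\Pi')$. Then $\sum_i\|U_i-U_i'\|^2\le2\delta^2$. Both $\sum_iU_i'U_i'^T$ and $\sum_iU_i'^TU_i'$ have operator norm at most $\delta^2/m$ and trace at most one.

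For $Y=\sum_ig_iU_i'$, Wick's formula gives
$$E\,\mathrm{tr}(YY^T)^2=\Big\|\sum_iU_i'U_i'^T\Big\|^2+\Big\|\sum_iU_i'^TU_i'\Big\|^2+\sum_{i,l}\mathrm{tr}(U_i'U_l'^T)^2\le\frac{3\delta^2}m.$$
Here the last sum is at most $\sum_{i,l}\|U_i'U_l'^T\|^2$, which equals the middle term. Since $\|Y\|_{A,m}^4\le m\,\mathrm{tr}(YY^T)^2$, we obtain
$$E\|Ug\|_{A,m}^2\le4\delta^2+2\sqrt3\,\delta\le8\delta.$$
Hence $\omega=\max\{\|Ug\|,\ \delta^{-1/2}\max_A\|Ug\|_{A,m}\}$ satisfies $E\omega^2\le\kappa^2$. The inner maximum is omitted when $j=2$. Now
$$\langle D',U\rangle=E\langle D'g,Ug\rangle\le E[\omega\,\nu_{\sqrt\delta}(D'g)],$$
and (B.1) follows from the Cauchy–Schwarz inequality.

Next, view $D$ as a matrix whose columns carry the last index. Let $P$ project onto its $m$ leading right singular vectors, or onto all of them if there are fewer. Put $D'=D(I-P)$. For feasible $U$, we have $\langle DP,U\rangle=\langle D,UP\rangle\le R\delta$. Thus $\nu_\delta(D')\ge\eta/2$.

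The function $\phi(g)=\nu_{\sqrt\delta}(D'g)$ is $R/\sqrt m$-Lipschitz. By (B.1) and (F4),
$$(E\phi)^2\ge\frac{\eta^2}{4\kappa^2}-\frac{R^2}m\ge\frac{\eta^2}{9\kappa^2}.$$
Gaussian concentration now gives the stated bound with $D'$ in place of $D$. Finally, $Dg=D'g+DPg$ is a sum of independent terms, so the last statement of (F4) transfers the bound to $D$. ∎

**Lemma 6.** *There are $\delta,c_1,m_1>0$, depending only on $K$, with the following property. Let $m\ge m_1$, and let $T$ contain at least $e^m$ order-$K$ tensors in the unit ball. If $\nu_\delta(t-t')\ge1/2$ for all distinct $t,t'\in T$, then $S(T)\ge c_1\sqrt m$.*

*Proof.* For $0\le i\le K-1$, put
$$R_i=2\cdot3^i,\qquad\eta_i=\tfrac12(6\kappa)^{-i},\qquad\delta_i=\delta^{2^{-i}}.$$
Choose $\delta$ so that $R_i\delta_i\le\eta_i/2$ for all $i$. Let $c_2=\min_i\eta_i^2/(72\kappa^2R_i^2)$, and keep only $Q=\lfloor e^{c_2m/4}\rfloor$ elements of $T$. Contract their indices one at a time with $g^K,g^{K-1},\dots,g^2$.

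Suppose that after $i$ contractions we hold between $2^{-i}Q$ and $Q$ tensors of norm at most $3^i$, with pairwise $\nu_{\delta_i}$-distances at least $\eta_i$. This is true for $i=0$. Perform the next contraction. By Markov's inequality, with probability at least $7/9$, at least half of the results have norm at most $3^{i+1}$. By Lemma 5, for $m$ large, some pair comes within $\nu_{\delta_{i+1}}$-distance $\eta_{i+1}$ with probability at most $Q^2e^{-c_2m}\le1/4$. The supposition therefore passes to $i+1$ with conditional probability at least $1/2$.

With probability at least $2^{1-K}$, we end with at least $2^{1-K}Q$ vectors that are $\eta_{K-1}$-separated in Euclidean norm. Sudakov's inequality (F3), applied to $g^1$, gives $S(T)\ge c_1\sqrt m$ for $m$ large. ∎
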